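\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RT}{\texttt{RT}}
\newcommand{\thresh}{\texttt{Th}}
\newcommand{\lval}{\underline{\mathit{val}}}
\newcommand{\uval}{\overline{\mathit{val}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Poorman-Bidding Games with Boundedly Many Chips}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bidding game, two players move a token on a graph, and an auction decides who makes each move. Under {\em poorman} bidding, the winning bid goes to the bank. Strongly-connected mean-payoff poorman games are known to have the same value as {\em random-turn games}, in which a biased coin selects the mover. The known strategies use arbitrarily small bids, and the equivalence fails for reachability.

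We show that a coin and a bounded number of auctions suffice to approximate poorman games in general. Divide the money into $K$ chips, allow only integer bids, and give each tie to the owner of a randomly drawn chip. For every countable, possibly stochastic, arena with finitely many actions per vertex, and every Borel payoff in $[0,1]$, this zero-sum game approximates the game with real bids up to $z$ in the budget ratio and $2e^{-Kz^2/4}$ in the payoff. The bound depends neither on the arena nor on the duration of the game. Thus $O(\eps^{-2}\log(1/\eps))$ chips give accuracy $\eps$ in all such games at once. Among memoryless tie rules that are monotone in the budgets, this number is optimal up to a constant factor. The upper bound extends to {\em taxman} bidding whenever the bank keeps a fixed positive fraction of each payment. Under {\em Richman} bidding, where the bank keeps nothing, no such tie rule gives a uniform approximation with any number of chips. As consequences, we obtain existence of the value at all but countably many ratios, a new proof of the mean-payoff equivalence, and a limiting random-turn equivalence for finite reachability games with lazy moves.
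\end{abstract}

\section{Introduction}
Games on graphs are a standard model of an ongoing interaction between two parties. The players, Max and Min, move a token along the edges of a graph, and the infinite path that results determines how much Min pays Max. In a {\em bidding game} \cite{LLPSU99,LLPU96}, each player has a budget, and every move is sold to the higher bidder. The winning bid goes to the opponent under {\em Richman} bidding and to the bank under {\em poorman} bidding. {\em Taxman} bidding splits it between the two. What a player can guarantee depends on his {\em ratio}, which is his share of the total budget.

Much of the interest in these games comes from their connection with {\em random-turn games}, in which a coin selects the mover. For Richman bidding, the connection holds for both reachability and mean-payoff objectives \cite{AHC19,LLPU96}. Avni, Henzinger, and Ibsen-Jensen \cite{AHI18} found a connection for poorman bidding: a strongly-connected mean-payoff game with ratio $r$ has the value of the random-turn game with bias $r$. They also argued that nothing similar should be expected for reachability, where poorman thresholds can be irrational.

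This leaves two questions. The first is how much of a general poorman game is accounted for by a coin. The second is whether the theory survives when money is not infinitely divisible. The strategies of \cite{AHI18} rely on bids that tend to $0$, and Avni et al.\ \cite{AMSTZ23} introduced discrete poorman bidding partly for this reason. Their two-sided comparison between discrete and real bids is for reachability on acyclic graphs, and its error grows with the length of the game. With their tie rule, which favors one player, no comparison is possible for mean-payoff games.

\begin{example}\label{ex:slot}
Following \cite{AHI18}, suppose that one advertising slot is auctioned every day, and that the payoff is the long-run fraction of days on which Max holds it. With real bids and ratio $r \in (0,1)$, the value is $r$. Now divide the money into $K$ indivisible chips. At most $K$ auctions involve a payment, and all the others are ties at $0$. If Max wins ties, the value is $1$, and if a fair coin breaks them, it is $1/2$. This is so for every $K$ and every division of the chips.

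Suppose instead that we break a tie by drawing one of the players' remaining chips at random and letting its owner move. A player who never bids then keeps at least his initial share of the days, and the value is $r$ again. \hfill\qed
\end{example}

Our main result is that this tie rule works for all games. We allow countable arenas with finitely many actions per vertex, probabilistic transitions, and any Borel payoff with values in $[0,1]$. Let $u_K(p)$ be the value of the game with $K$ chips when Max starts with a fraction $p$ of them. Let $\lval(r)$ and $\uval(r)$ be the expected payoffs that Max and Min, respectively, can guarantee with real bids and pure strategies when Max's ratio is $r$. Theorem~\ref{thm:main} shows that for $z>0$ and $z\le r\le 1-z$,
\[
u_K(r-z) - 2e^{-Kz^2/4} \ \le\ \lval(r) \ \le\ \uval(r) \ \le\ u_K(r+z) + 2e^{-Kz^2/4}.
\]
A shift in the ratio is to be expected, since the value of a reachability game on a graph is a step function of $r$. No parameter of the game appears in the bound. For instance, $6000$ chips give accuracy $0.05$, in both the ratio and the payoff, in every game.

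This addresses both questions. Money can be made discrete at a granularity that depends only on the required accuracy. Moreover, at most $K$ rounds of the game with chips involve a payment, and every other round is a coin toss whose bias is the current ratio. In this approximate sense, {\em every poorman game is a random-turn game with boundedly many auctions}. In a strongly-connected mean-payoff game, boundedly many moves do not affect the payoff, so only the coin remains, and we recover the theorem of \cite{AHI18}. In a reachability game a few moves can be decisive, so the auctions cannot be dropped. We show that they can be dropped in the limit where each chosen move is carried out with vanishing probability. Finite poorman reachability games then do have the value of the biased random-turn game.

We prove matching lower bounds for tie rules that are memoryless and monotone in the budgets. A rule of this kind that has accuracy $\eps$ in all games must break ties at $0$ with a bias within $2\eps$ of ours, and it needs $\Omega(\eps^{-2}\log(1/\eps))$ chips. We also locate the source of the phenomenon. The upper bound holds whenever the bank keeps a fraction $\kappa>0$ of each payment, with $\kappa K$ in place of $K$ in the exponent. For Richman bidding, no monotone rule has accuracy $1/7$ in all games, however many chips there are. Poorman bidding is usually the harder of the two mechanisms to analyze, but here it is the better behaved.

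The proof of the main theorem converts good play with chips into a pure strategy with real bids. The difficulty is that the game with chips can contain infinitely many coin tosses, each of which may have a large effect on the payoff, and that the opponent controls the outcome of each real auction. Max imitates a coin toss by adding a fraction of a chip to his bid. He never needs to add more than one chip, because an opponent who pays a whole extra chip has made a legal move in the game with chips. His surplus over the simulated budget therefore changes in bounded steps, and the loss of money to the bank gives it a positive drift. A Gaussian potential combines these two facts.

\paragraph*{Related work}
Discrete bidding was introduced by Develin and Payne \cite{DP10} for the Richman rule. Tie rules for it, including a fair coin, are studied in \cite{AAH21}, and our case analysis in Section~\ref{sec:step} is related to the analysis of bidding matrices there. The closest result to ours is the pipe theorem of \cite{AMSTZ23}. On an acyclic graph whose longest path has length $L$, it matches discrete and continuous poorman thresholds up to $L$ chips. That bound is sharper than ours for short games, but it gives nothing when the game is longer than the number of chips.

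Keeping a small reserve of money and tracking it with an invariant goes back to \cite{LLPSU99}. The budget walk of \cite{AHI18} uses such a reserve to imitate a biased coin in mean-payoff games, and it is the starting point of our simulation. The bias that we use for taxman bidding was identified for mean-payoff games in \cite{AHZ19}. Bidding on Markov decision processes has been studied for the Richman rule \cite{AHIN19,AKMNS25}, and \cite{AHGKM26} relates a generalization of bidding games to simple stochastic games. Fu, Hammond, and Pete \cite{FHP} study a different mechanism, in which both players pay and the mover is drawn in proportion to the bids. They introduced lazy (``leisurely'') moves to obtain an equivalence with biased random-turn games on a class of trees, and they resolve two zero bids with a coin biased by the budgets.

We handle Borel payoffs through the functions constructed by Martin \cite{Mar98} and by Maitra and Sudderth \cite{MS98}; see also \cite{FS22}. Replacing randomness by hedging against an exponential potential is a standard idea in game-theoretic probability \cite{SV01}.

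\section{Preliminaries}

\paragraph{Arenas and payoffs}
An {\em arena} consists of a countable set $V$ of vertices, an initial vertex $v_0$, and, for each $v\in V$, a finite nonempty set $A(v)$ of probability distributions on $V$, called {\em actions}. When the token is on $v$, the player who has the right to move picks $\alpha\in A(v)$, and the next vertex is drawn from $\alpha$. The arena is {\em deterministic} if all actions are point masses, in which case it is a directed graph. A {\em game} $\G$ is an arena together with a Borel function $F:V^\omega\to[0,1]$. Max maximizes the expectation of $F$ on the path of the token, and Min minimizes it. Examples are the indicators of reachability, parity, and energy objectives, and the {\em mean payoff} $\liminf_{N}\frac1N\sum_{t<N}w(v_t)$ for weights $w:V\to[0,1]$.

\paragraph{Real bids}
Fix $\tau\in[0,1]$ and put $\kappa=1-\tau$. In each round, the players simultaneously submit nonnegative real bids that do not exceed their budgets. The higher bidder pays his bid and moves. A fraction $\tau$ of the payment goes to the opponent, and a fraction $\kappa$ goes to the bank. Poorman bidding is the case $\tau=0$, which the reader may assume on a first reading, and Richman bidding is the case $\tau=1$. The game is invariant under a change of monetary unit, so only Max's initial ratio $r$ matters.

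Strategies in this game are pure. A pair of strategies gives rise to countably many finite histories, so the expected payoff is well defined.

\begin{definition}({\bf Values})
The {\em lower value} $\lval(r)$ is the supremum of the expected payoffs that Max can guarantee when Min decides who wins each tie. The {\em upper value} $\uval(r)$ is the infimum of the expected payoffs to which Min can hold Max when Max decides who wins each tie.
\end{definition}

We have $\lval\le\uval$, and what the players can guarantee under any fixed tie rule lies between the two. Both functions are nondecreasing, since a player can leave part of his budget untouched.

\paragraph{Chips and coins}
For $p\in[0,1]$, let
\[
\beta(p)=\frac{p+\tau(1-p)}{1+\tau}.
\]
Note that $\beta(1-p)=1-\beta(p)$, and that $\beta(p)=p$ for poorman bidding.

\begin{definition}({\bf Chip games})
Let $K>0$ and $p\in[0,1]$. The {\em chip game} $\D_K(p)$ is played on $\G$ with initial budgets $pK$ for Max and $(1-p)K$ for Min. Payments are as above, but bids must be integers. If the bids are equal and the budgets before payment are $(i,j)$, then Max wins the bidding with probability $\beta(i/(i+j))$, or $1/2$ if $i=j=0$. Otherwise Min wins it. We denote the value of $\D_K(p)$, under randomized strategies, by $u_K(p)$.
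\end{definition}

The budgets need not be integers. If $\kappa>0$, then at most $K/\kappa$ rounds involve a payment. For $q\in[0,1]$, the {\em random-turn game} $\RT^q(\G)$ has no budgets, and in each round Max is independently selected to move with probability $q$. We write $R_q(h)$ for its value when play continues from a finite path $h$, and $R_q=R_q(v_0)$.

\paragraph{Certificates}
Chip games and random-turn games are {\em stochastic games}. There are countably many states, in each stage the players simultaneously choose among finitely many actions, and the next state is drawn from a distribution that depends on the state and the actions. Both players observe the history. Histories and plays use only transitions of positive probability.

\begin{theorem}\label{thm:martin}\cite{MS98,Mar98}
A stochastic game with a Borel payoff in $[0,1]$ has a value $u$. Moreover, for every $\eps>0$ there is a function $m$ from finite histories to $[0,1]$ with the following properties.
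\begin{enumerate}
\item At the initial history, $m\ge u-\eps$.
\item At each history $h$, the matrix game whose entries are the expectations of $m$ after one more stage has value at least $m(h)$.
\item Along every play, the limit inferior of $m$ is at most the payoff of the play.
\end{enumerate}
\end{theorem}

The function $m$ is the tool by which these papers prove that the value exists. They consider a perfect-information game that starts with a number $c>0$. Player~I assigns numbers to the extensions of the current history subject to~(2), and Player~II picks an extension whose number is positive. Player~I's winning condition implies~(3), and he has a winning strategy whenever $c<u$. Such a strategy defines $m$, where we set $m=0$ after any history whose number is $0$.

A round of the chip game has two stages, bidding and moving. We call a history at the start of a round a {\em position}. An {\em outcome} of a position extends it by the bidding stage, and thus records the bids and the winner. We call the function $m$ for a chip game a {\em certificate}. It satisfies the following.
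\begin{itemize}
\item[(C1)] For every position $g$ and every legal bid $b$ of Min, Max has a legal bid $a$ such that the outcome $o$ of these bids satisfies $\E[m(o)]\ge m(g)$.
\item[(C2)] At an outcome $o$ won by Max, some action leads to a position $g'$ with $\E[m(g')]\ge m(o)$. At an outcome won by Min, every action does.
\item[(C3)] Along every play, the limit inferior of $m$ over its positions and outcomes is at most $F$.
\end{itemize}

\section{Approximating Real Bids by Chips}\label{sec:main}
This section proves our main theorem. Throughout it, we assume that $\kappa>0$.

\begin{theorem}\label{thm:main}
Let $\kappa>0$. For every game $\G$, all $K,z>0$, and every $p\in[0,1]$,
\begin{align*}
\lval(p+z)&\ \ge\ u_K(p)-2e^{-\kappa Kz^2/4} &&\text{if } p+z\le1,\\
\uval(p-z)&\ \le\ u_K(p)+2e^{-\kappa Kz^2/4} &&\text{if } p-z\ge0.
\end{align*}
\end{theorem}

Exchanging the players and replacing $F$ by $1-F$ preserves the tie rule and turns one inequality into the other. It therefore suffices to prove the first. Max plays the game with real bids, which we call the {\em real} game, and maintains a {\em simulated} play of $\D_K(p)$ with the same path. After each real bidding he chooses the simulated outcome himself, including the result of the coin.

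\subsection{Warm up: imitating one coin toss}
We first describe the idea informally, for poorman bidding. Suppose that the simulated budgets are $(i,j)$, with sum $n$, and that the real budgets are $(i+\sigma,j-\sigma)$. We call $\sigma$ Max's slack. Suppose also that the simulated players both bid $0$, and that Max bids a small amount $t$ in the real game. After rescaling the real budgets to sum $n$, a win decreases the slack by about $t(j-\sigma)/n$, and a loss increases it by at least about $t(i+\sigma)/n$. If we weigh these changes by the coin's probabilities $i/n$ and $j/n$, the main terms cancel and a gain of $t\sigma/n$ remains.

The bid thus insures Max against the result of the coin, at slightly favorable odds. He would like to choose $t$ so that the slack he gains by losing compensates him for the loss. If this takes more than one chip, he bids exactly one chip. Should Min outbid him, he records a bid of one chip for her in the simulation, which the certificate already provides for. The slack then resembles a random walk with bounded steps and a drift of order $\sigma/K$ away from $0$. Such a walk returns to $0$ with probability $e^{-\Omega(\sigma^2/K)}$, which suggests the potential that we use below.

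\subsection{The slack}
Suppose that the simulated budgets are $(i,j)$ with $n=i+j>0$, and that the real budgets have a positive sum. At the start of each round, we choose the monetary unit of the real game so that the real budgets also sum to $n$. They are then $(i+\sigma,j-\sigma)$ for a unique $\sigma\in[-i,j]$, the {\em slack}. We put
\[
X=n-\kappa(i+\sigma),\qquad Y=n-\kappa(j-\sigma),\qquad q=\beta(i/n)=\frac{i+\tau j}{(1+\tau)n}.
\]
Both $X$ and $Y$ are nonnegative. Since $X=(j+\tau i)-\kappa\sigma$ and $Y=(i+\tau j)+\kappa\sigma$, we have
\begin{equation}\label{eq:drift}
X+Y=(1+\tau)n\le2n\qquad\text{and}\qquad (1-q)Y-qX=\kappa\sigma .
\end{equation}

\begin{lemma}\label{lem:slack}
Suppose that the same player wins the bidding in both games, and that he pays $a$ in the simulated game and $e$ in the real game, where $\kappa a<n$ and $\kappa e<n$. Let
\[
\lambda=\frac{e-a}{n-\kappa e}.
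\]
The new slack is $\sigma-\lambda X$ if the winner is Max, and $\sigma+\lambda Y$ if the winner is Min. For fixed $a$, the number $\lambda$ increases with $e$.
\end{lemma}
\begin{proof}
The new totals are $n-\kappa a$ and $n-\kappa e$, so the real budgets are rescaled by the factor $(n-\kappa a)/(n-\kappa e)=1+\kappa\lambda$. If Max wins, the new slack is
\begin{equation}\label{eq:win}
(1+\kappa\lambda)(i+\sigma-e)-(i-a)=\sigma-\lambda(n-\kappa e)+\kappa\lambda(i+\sigma-e)=\sigma-\lambda X.
\end{equation}
If Min wins, it is
\[
(j-a)-(1+\kappa\lambda)(j-\sigma-e)=\sigma+\lambda(n-\kappa e)-\kappa\lambda(j-\sigma-e)=\sigma+\lambda Y.
\]
Finally, the derivative of $\lambda$ with respect to $e$ is $(n-\kappa a)/(n-\kappa e)^2>0$.
\end{proof}

\subsection{A Gaussian potential}
Let $\gamma=\kappa/(4K)$ and define
\[
\psi(\sigma)=\begin{cases}\min\{1,\,2\exp(-\gamma\sigma^2)\}&\text{if }\sigma>0,\\ 1&\text{if }\sigma\le0.\end{cases}
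\]
The function $\psi$ is continuous and nonincreasing. Recall that $\sigma\le j\le n\le K$.

\begin{lemma}\label{lem:potential}
Suppose that $\psi(\sigma)<1$. Then $\sigma>2$, and for every $\lambda\in[0,4/n]$,
\[
q\,\psi(\sigma-\lambda X)+(1-q)\,\psi(\sigma+\lambda Y)\le\psi(\sigma).
\]
\end{lemma}
\begin{proof}
The assumption gives $\sigma>0$ and $\sigma^2>(\ln2)/\gamma\ge4K\ln2>2K\ge2\sigma$, so $\sigma>2$. It also gives $\psi(\sigma)=2\exp(-\gamma\sigma^2)$. We claim that for every real $\Delta$,
\begin{equation}\label{eq:tangent}
\psi(\sigma+\Delta)\le\psi(\sigma)\exp(-2\gamma\sigma\Delta).
\end{equation}
If $\sigma+\Delta>0$, this follows from $(\sigma+\Delta)^2\ge\sigma^2+2\sigma\Delta$. Otherwise $\sigma+2\Delta<0$, and the right-hand side is at least $2$.

Now let $\Delta$ equal $-\lambda X$ with probability $q$ and $\lambda Y$ with probability $1-q$. By~\eqref{eq:drift}, it has mean $\lambda\kappa\sigma$ and lies in an interval of length at most $2\lambda n$. Hoeffding's lemma \cite{Hoe63} states that $\ln\E[\exp(s\Delta)]\le s\E[\Delta]+s^2\ell^2/8$ when $\Delta$ lies in an interval of length $\ell$. Taking $s=-2\gamma\sigma$, we obtain
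\[
\ln\E[\exp(-2\gamma\sigma\Delta)]\le-2\gamma\lambda\kappa\sigma^2+2\gamma^2\sigma^2\lambda^2n^2=-2\gamma\lambda\sigma^2(\kappa-\gamma\lambda n^2).
\]
This is at most $0$, because $\gamma\lambda n^2\le4\gamma K=\kappa$. Taking expectations in~\eqref{eq:tangent} completes the proof.
\end{proof}

\subsection{Simulating one bidding}\label{sec:step}
Fix a certificate $m$ for $\D_K(p)$. The {\em score} of a simulated history $h$ with slack $\sigma$ is $m(h)-\psi(\sigma)$. The following lemma shows that Max can keep a positive score from decreasing in a bidding, whatever Min does.

\begin{lemma}\label{lem:step}
Suppose that the simulated play is at a position $g$ with score $\Phi>0$. Max has a legal real bid with the following property. For every real bid of Min, and however a tie is resolved, there is an outcome of $g$ after which the total budgets in both games are positive and the score is at least $\Phi$. If Min wins the real bidding, then she also wins in this outcome.
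\end{lemma}
\begin{proof}
Since $m\le1$ and $\Phi>0$, we have $\psi(\sigma)<1$. Thus $n\ge j\ge\sigma>2$ by Lemma~\ref{lem:potential}. We write $e$ for the real payment. We use only that $e$ is at most Max's bid when he wins, and that it lies between Max's bid and $j-\sigma$ when Min wins. All payments below are smaller than $n$, so Lemma~\ref{lem:slack} applies and the totals remain positive.

Call an outcome $o$ of $g$ {\em good} if $m(o)\ge m(g)$. Let $k$ be the least amount that Min pays in a good outcome that she wins. If she wins no good outcome, let $k=\lfloor j\rfloor+1$. We first observe:
\begin{itemize}
\item[($\ast$)] If Min wins the real bidding and pays $e\ge k$, then a suitable outcome exists.
\end{itemize}
Indeed, in this case $k\le e<j$, so there is a good outcome in which Min wins and pays $k$. Choosing it does not decrease $m$, and by Lemma~\ref{lem:slack} it does not decrease the slack.

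\smallskip\noindent{\bf Case 1: $k=0$.}
Max bids $0$. If Min wins, we use~($\ast$). If Max wins, he pays nothing, and he chooses a good outcome in which Min wins and pays nothing. The budgets in both games are unchanged, so the score does not decrease.

\smallskip
From now on, assume that $k\ge1$. Then $b=k-1$ is a legal simulated bid for Min. Let $a\le i$ be the reply given by~(C1). We cannot have $a<b$, since Min would then win a good outcome while paying less than $k$.

\smallskip\noindent{\bf Case 2: $a>b$.}
There is a good outcome in which Max wins and pays $a\ge k$. In the real game he bids $k$, which is legal since $k\le a\le i<n$. If he wins, he chooses this outcome. Since $e\le a$, the slack does not decrease. If Min wins, we use~($\ast$).

\smallskip\noindent{\bf Case 3: $a=b$.}
The simulated bids are tied. Since $j>0$, we have $q<1$, so Min wins the coin toss with positive probability. The resulting outcome $o_L$ is not good, by the choice of $k$. By~(C1), it follows that $q>0$, and that the outcome $o_W$ in which Max wins the toss satisfies
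\begin{equation}\label{eq:tie}
q\,m(o_W)+(1-q)\,m(o_L)\ge m(g).
\end{equation}
Let $T=\min\{1,j-a\}$. For $t\in[0,T]$ we have $2(a+t)=a+(a+t)+t\le i+j+1$. Since $n>2$, this gives $n-(a+t)\ge(n-1)/2\ge n/4$. Hence
\[
\lambda(t)=\frac{t}{n-\kappa(a+t)}\in[0,4/n].
\]
Define
\[
W(t)=m(o_W)-\psi\big(\sigma-\lambda(t)X\big),\qquad L(t)=m(o_L)-\psi\big(\sigma+\lambda(t)Y\big).
\]
By~\eqref{eq:tie} and Lemma~\ref{lem:potential},
\begin{equation}\label{eq:average}
q\,W(t)+(1-q)\,L(t)\ge\Phi\qquad\text{for all }t\in[0,T].
\end{equation}
The function $L$ is continuous, and $L(0)<\Phi$ because $o_L$ is not good. Let $t$ be the largest number in $[0,T]$ with $L(t)\le\Phi$. Then $L(t)=\Phi$ or $t=T$. In both cases, \eqref{eq:average} and $q>0$ give $W(t)\ge\Phi$.

Max bids $a+t$. To see that this bid is legal, note that $W(t)>0$ implies $\sigma-\lambda(t)X>0$. The algebraic identity~\eqref{eq:win}, with $e=a+t$, then gives
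\[
\big(1+\kappa\lambda(t)\big)(i+\sigma-a-t)>i-a\ge0,
\]
so $a+t<i+\sigma$.

If Max wins, he chooses $o_W$. Since $e\le a+t$, the new score is at least $W(t)\ge\Phi$. Suppose that Min wins, so that $a+t\le e<j$. If $L(t)=\Phi$, then Max chooses $o_L$, and the new score is at least $L(t)=\Phi$. Otherwise $t=T$. Since $a+T<j$, we must have $T=1$. Thus $e\ge a+1=k$, and we use~($\ast$).
\end{proof}

\subsection{The full strategy}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eps>0$, and let $m$ be a certificate whose initial value is at least $u_K(p)-\eps$. Max's real ratio is $p+z$, so the initial slack is $Kz$ and the initial score satisfies
\[
\Phi_0\ge u_K(p)-\eps-2e^{-\kappa Kz^2/4}.
\]
At a position with a positive score, Max bids and selects an outcome $o$ according to Lemma~\ref{lem:step}. If he wins in $o$, then he has also won the real bidding, and he plays the action given by~(C2). If Min wins in $o$, then every action satisfies the inequality in~(C2), so the choice of the real winner does not matter. Max copies the action and the next vertex into the simulated play. Once he reaches a position whose score is at most $0$, he stops the simulation and plays arbitrarily.

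Fix a strategy of Min. Let $\Phi_0,\Phi_1,\ldots$ be the scores at successive positions and outcomes, kept constant after the simulation stops. The score does not decrease in a bidding stage. In a moving stage the slack is unchanged, so by~(C2) the score does not decrease in conditional expectation. The sequence is therefore a submartingale with values in $[-1,1]$. It converges almost surely to a limit $\Phi_\infty$ with $\E[\Phi_\infty]\ge\Phi_0$.

If the simulation stops, then $\Phi_\infty\le0\le F$. Otherwise it produces a play of the chip game with the same path as the real play. Since $\psi\ge0$, property~(C3) gives $\Phi_\infty\le F$ in this case too. Hence $\E[F]\ge\Phi_0$, and the theorem follows by letting $\eps\to0$.
\end{proof}

\begin{remark}({\bf Second-price auctions})
The proof of Lemma~\ref{lem:step} allows the real winner to pay any amount between the two bids. Theorem~\ref{thm:main} thus holds, with the same chip game, when the real game uses second-price auctions.
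\end{remark}

\section{Values and Random-Turn Games}

\subsection{Existence of the value}

\begin{corollary}\label{cor:value}
Let $\kappa>0$. At every $r\in(0,1)$ where $\lval$ is continuous, and hence at all but countably many ratios,
\[
\lval(r)=\uval(r)=\lim_{K\to\infty}u_K(r).
\]
If the arena is deterministic and $F$ takes values in $\{0,1\}$, then there is a threshold $\thresh\in[0,1]$ such that Max wins the real game for $r>\thresh$ and Min wins it for $r<\thresh$. In this case, for all $K,z>0$,
\[
u_K(p)\ge1-2e^{-\kappa Kz^2/4}\ \text{ if }p>\thresh+z,\qquad u_K(p)\le2e^{-\kappa Kz^2/4}\ \text{ if }p<\thresh-z.
\]
\end{corollary}
\begin{proof}
Let $r<r'$. Apply Theorem~\ref{thm:main} with $p=(r+r')/2$ and $z=(r'-r)/2$, and let $K\to\infty$. This gives $\lval(r)\le\uval(r)\le\lval(r')$, so the two values agree wherever the monotone function $\lval$ is continuous. Applying the theorem with $p=r$ shows that all limit points of $u_K(r)$ lie between $\lval(r-z)$ and $\lval(r+z)$, for every small $z>0$. This proves the first statement.

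In the second statement, both values lie in $\{0,1\}$. Let $\thresh$ be the infimum of the ratios at which $\lval=1$, or $1$ if there are none. Then $\lval=1$ above $\thresh$, and the inequality $\uval(r)\le\lval(r')$ gives $\uval=0$ below $\thresh$. The bounds on $u_K$ follow from Theorem~\ref{thm:main}.
\end{proof}

\subsection{When the coin suffices}
We now bound the contribution of the auctions. The {\em stake} $\delta_q$ of a game is the largest effect that a single move can have on its random-turn value:
\[
\delta_q=\sup\ \sum_{v\in V}\big(\alpha(v)-\alpha'(v)\big)\,R_q(hv).
\]
Here the supremum is over finite paths $h$ and actions $\alpha,\alpha'$ at the last vertex of $h$.

\begin{lemma}\label{lem:stake}
For $q=\beta(p)$, we have $|u_K(p)-R_q|\le K\delta_q$.
\end{lemma}
\begin{proof}
By symmetry, it suffices to bound $u_K(p)$ from below. Max always bids $0$. The bias of the coin then stays at least $q$, and Min's budget never grows. We show by induction on $N$ that from a position reached in this way, with path $h$ and with Min's budget below $N+1$, Max can guarantee $R_q(h)-N\delta_q$ up to an arbitrarily small error. The case $N=\lfloor K\rfloor$ gives the lemma.

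Max follows an $\eps$-optimal strategy $f$ in $\RT^q(\G)$ from $h$. When a coin of bias $q'>q$ selects him, then with probability $1-q/q'$ he treats the round as Min's and plays an arbitrary action on her behalf. Let $\zeta$ be the first round in which Min makes a positive bid, and let $h_\zeta$ be the path at the start of that round. Before $\zeta$, the play is distributed as a play of $f$ against a randomized strategy in $\RT^q(\G)$. In that game Min could switch to a nearly optimal strategy at $\zeta$, so
\[
\E[F;\,\zeta=\infty]+\E[R_q(h_\zeta);\,\zeta<\infty]\ge R_q(h)-\eps.
\]
If $N=0$, then $\zeta=\infty$ and we are done. Otherwise, note that $R_q(h_\zeta)\le\max_\alpha\sum_v\alpha(v)R_q(h_\zeta v)$. Whichever action Min chooses in round $\zeta$, the expected value of $R_q$ after it is therefore at least $R_q(h_\zeta)-\delta_q$. Her budget is then below $N$, and Max switches to the strategy given by the induction hypothesis.
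\end{proof}

Combining the lemma with Theorem~\ref{thm:main} gives the following.

\begin{theorem}\label{thm:stake}
Let $\kappa>0$, let $K,z>0$, and let $z\le r\le1-z$. Put $q^-=\beta(r-z)$ and $q^+=\beta(r+z)$. In every game,
\[
R_{q^-}-K\delta_{q^-}-2e^{-\kappa Kz^2/4}\ \le\ \lval(r)\ \le\ \uval(r)\ \le\ R_{q^+}+K\delta_{q^+}+2e^{-\kappa Kz^2/4}.
\]
\end{theorem}

For $\theta\in(0,1]$, the {\em lazy} game $\G_\theta$ is obtained from $\G$ by carrying out the chosen action with probability $\theta$, and leaving the token in place otherwise. The winner pays in both cases. This models, for example, an advertisement that changes the state only when someone clicks on it. The first part of the next corollary is due to \cite{AHI18} for poorman bidding and to \cite{AHZ19} for taxman bidding. The second part is its counterpart for reachability.

\begin{corollary}\label{cor:rt}
Let $\kappa>0$ and $r\in(0,1)$, and let $\G$ have a finite arena.
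\begin{enumerate}
\item If $\G$ is a mean-payoff game on a strongly-connected graph, then $\lval(r)=\uval(r)=R_{\beta(r)}$.
\item If $\G$ is a reachability game, then as $\theta\to0$, the lower and upper values of $\G_\theta$ at ratio $r$ both converge to the value of $\RT^{\beta(r)}(\G)$.
\end{enumerate}
\end{corollary}
\begin{proof}
In both cases $R_q$ is continuous in $q\in(0,1)$. Indeed, the players have optimal positional strategies \cite{Con92,LL69}. A pair of positional strategies defines a Markov chain whose support does not depend on $q\in(0,1)$, so its expected payoff is continuous in $q$. Thus $R_q$ is a max-min of finitely many continuous functions.

In~(1), for $q\in(0,1)$, each player can reach every vertex almost surely in $\RT^q(\G)$, and the payoff ignores finite prefixes. Thus $R_q(h)$ does not depend on $h$, and $\delta_q=0$. In Theorem~\ref{thm:stake}, let $K\to\infty$ and then $z\to0$.

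In~(2), the vector of random-turn values is the least fixed point of the Bellman operator $B$ of $\RT^q(\G)$. For $\G_\theta$ the operator is $\theta B+(1-\theta)\mathrm{Id}$ outside the target, and this operator has the same fixed points. Hence $R_q$ does not depend on $\theta$. The stake of $\G_\theta$ is at most $\theta$. In Theorem~\ref{thm:stake}, take $K=\theta^{-1/2}$, and let $\theta\to0$ and then $z\to0$.
\end{proof}

\section{Lower Bounds}
We now ask whether another way of breaking ties could do better. In this section budgets are integers, and $\tau$ is $0$ or $1$.

\begin{definition}({\bf Tie rules and accuracy})
A {\em tie rule} $\varrho$ specifies the probability $\varrho(i,j,a)$ that Max wins when the budgets are $(i,j)$ and both players bid $a$. It is {\em monotone} if $\varrho(i,j,0)$ is nondecreasing in $i$ and nonincreasing in $j$. It is {\em $\eps$-accurate at $(i,j)$} if, in every game, the value $u$ with integer bids, tie rule $\varrho$, and initial budgets $(i,j)$ satisfies
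\[
\uval(p-\eps)-\eps\le u\le\lval(p+\eps)+\eps,\qquad\text{where }p=\frac{i}{i+j}.
\]
An inequality is omitted when its argument lies outside $[0,1]$.
\end{definition}

Our rule is monotone, and so are a fair coin and the rule that favors a fixed player. By Theorem~\ref{thm:main}, under poorman bidding our rule is $\eps$-accurate whenever $i+j\ge4\eps^{-2}\ln(2/\eps)$.

Both lower bounds use the arena of Example~\ref{ex:slot}. Its vertices are $0$ and $1$, and the mover may go to either of them. We say that Min is {\em passive} if she always bids $0$ and moves to $0$. Under a monotone rule, against a passive Min and from budgets $(i,j)$, Max makes at most $i$ positive bids. He wins each other round with conditional probability at most $\varrho(i,j,0)$.

\subsection{The number of chips and the bias of the coin}

\begin{theorem}\label{thm:lower}
Consider poorman bidding, an integer $K\ge1$, and $0<\eps\le e^{-43}$. Suppose that a monotone tie rule $\varrho$ is $\eps$-accurate at every $(i,j)$ with $i+j\ge K$. Then
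\begin{enumerate}
\item $|\varrho(i,j,0)-i/(i+j)|\le2\eps$ whenever $i+j\ge K$, and
\item $K\ge\big(\ln(1/\eps)-42\big)/(378\,\eps^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
For~(1), take the mean payoff with weights $w(v)=v$. By the law of large numbers, a passive Min holds the payoff to at most $\varrho(i,j,0)$. Symmetrically, Max can guarantee this amount, so it is the value with integer bids. By Corollary~\ref{cor:rt}, the value with real bids is $r$ at every ratio $r\in(0,1)$. The claim now follows from accuracy.

For~(2), let $k=\lceil1/\eps\rceil$, and let Max win iff the energy $k+\sum_{s=1}^t(2v_s-1)$ is positive for every $t$. With real bids, he wins whenever his ratio exceeds $\frac12+\frac1{2k+2}$; see \cite{LLPSU99} and \cite[Section~4.1]{AHI18}. We recall the strategy. At energy $\ell$, with Min's budget normalized to $1$, he keeps his budget above $(\ell+2)/\ell$. He does so by bidding $2/(\ell(\ell+1))$ if $\ell\ge2$, and slightly more than $1$ if $\ell=1$.

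Let $j=\max\{K,k\}$ and $d=\lceil8\eps j\rceil$, so that $8\eps j\le d\le9\eps j$. We start with the budgets $(j+d,j)$. Max's ratio $p=\frac12+\frac{d}{2(2j+d)}$ lies between $\frac12+\frac85\eps$ and $\frac12+\frac94\eps$. In particular $p-\eps>\frac12+\frac1{2k+2}$, so by accuracy the value with integer bids is at least $1-\eps$.

Let Min be passive. By~(1) and monotonicity, the bias of the coin is always at most $\bar q=\frac12+5\eps$. If Max makes $2d$ positive bids, then he has at most $j-d$ chips left. The ratio at $(j-d,j)$ is at most $\frac12-2\eps$, and $2j-d\ge K$, so from then on the bias is at most $\frac12$. Since he can buy only finitely many further moves, the energy then reaches $0$ almost surely.

We couple the coin tosses with a random walk that starts at $0$ and steps up with probability $\bar q$, in such a way that the walk steps up whenever Max wins a toss. The walk reaches $-(k+2d)$ with probability $((1-\bar q)/\bar q)^{k+2d}$. When this happens, either the energy has reached $0$, or Max has made at least $2d$ positive bids. In both cases he loses almost surely. Since $(1-\bar q)/\bar q\ge\exp(-21\eps)$ and $k+2d\le2/\eps+18\eps j$, we obtain
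\[
\eps\ge\exp(-42-378\,\eps^2j).
\]
If $j=k$, then $378\eps^2j<1$, which contradicts $\eps\le e^{-43}$. Hence $j=K$, and~(2) follows.
\end{proof}

\subsection{Richman bidding}
The drift in~\eqref{eq:drift} vanishes when $\kappa=0$. The next theorem shows that the uniform approximation itself then fails.

\begin{theorem}\label{thm:richman}
Under Richman bidding, no monotone tie rule is $\frac17$-accurate at any budgets $(i,j)$ with $\frac13\le\frac{i}{i+j}\le\frac23$.
\end{theorem}
\begin{proof}
By exchanging the players if necessary, we may assume that $\varrho(i,j,0)\le\frac12$. Let $S_N$ be binomial with parameters $N$ and $\frac12$, and choose integers $s_N$ with $\Pr[S_N\ge s_N]\to\frac56$. Let Max win iff $v_1+\dots+v_N\ge s_N$. In a game of finite duration, the Richman threshold is the probability that Max loses the random-turn game with a fair coin \cite{LLPU96}. Here the threshold tends to $\frac16<\frac13-\frac17$. For large $N$, accuracy would therefore require the value with integer bids to be at least $\frac67$.

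Against a passive Min, however, Max wins with probability at most $\Pr[S_N\ge s_N-i]$. Since $i$ is fixed, this probability tends to $\frac56<\frac67$.
\end{proof}

\section{Computational Complexity}
For a finite arena, the chip game is finite. A small change makes it turn-based.

\begin{theorem}\label{thm:complexity}
Consider poorman bidding on a finite arena with rational probabilities, and a reachability, parity, or mean-payoff objective, the last with rational weights in $[0,1]$. Let $\eps>0$ and $r\in[\eps,1-\eps]$ be rational. In time polynomial in the input length and in $1/\eps$, one can construct a turn-based stochastic game with the same kind of objective, whose value $u$ satisfies
\[
\uval(r-\eps)-\eps\le u\le\lval(r+\eps)+\eps.
\]
\end{theorem}
\begin{proof}
Take $K=\lceil8/\eps^3\rceil\ge4\eps^{-2}\ln(2/\eps)$, and modify $\D_K(r)$ so that Max announces his bid before Min. A round then has five steps: the two bids, the selection of the winner, the choice of an action, and the draw of a vertex. Each step inherits the weight, priority, or target status of the current vertex, which preserves the payoff. There are at most $(K+1)^2$ pairs of budgets and $(K+1)^2$ pairs of bids, so the game has polynomial size.

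It remains to check that Theorem~\ref{thm:main} holds for this variant. View the bidding as one simultaneous stage, in which Max chooses a bid and Min chooses a function from his bids to hers. Optimal positional strategies of the turn-based game keep their guarantees in this presentation, so the value is unchanged. A certificate for Max satisfies~(C1), as we see by considering the constant function $b$. A certificate for Min satisfies~(C1) with the players exchanged, since her best function against a given bid supplies her reply to it. Properties~(C2) and~(C3) are unaffected, and the proof of Theorem~\ref{thm:main} uses the certificate only through these three properties.
\end{proof}

Any algorithm for turn-based stochastic games thus approximates poorman games, including those on stochastic arenas. For reachability or parity on a graph and $\eps<\frac12$, one comparison locates the threshold: if $u\ge\frac12$ then $\thresh\le r+\eps$, and otherwise $\thresh\ge r-\eps$. The theorem concerns approximation only. It does not improve the PSPACE bound of \cite{AHI18} for the exact problem.

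\section{Discussion}
We have shown that two-player zero-sum poorman games with bounded Borel payoffs are approximated, uniformly over arenas and objectives, by games in which all but boundedly many moves are assigned by a coin. The mean-payoff equivalence of \cite{AHI18} is the case in which the remaining moves do not matter. For the designer of an ongoing auction, the result means that a fixed smallest denomination and a lottery weighted by the budgets approximately preserve what each bidder can guarantee. The designer need not know the bidders' objectives.

Our lower bounds assume that the tie rule is memoryless and monotone. We do not know whether other rules that are independent of the game can manage with fewer chips. We have not optimized the constants, and we have not determined the best dependence on $\kappa$. Finally, the simulation uses the fact that two budgets are described by a single ratio. It would be interesting to find the right tie rule when each side consists of several bidders who cannot pool their money.

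\end{document}
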